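\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\ac}{\mathfrak a}
\newcommand{\tp}{\mathsf T}
\newcommand{\dist}{\operatorname{dist}}

\title{Escape times in electrically coupled networks\\ of non-gradient bistable cells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Electrical coupling protects a population of cells from noise. Medvedev and Zhuravytska quantified this for the normal form of a saddle-node bifurcation: if one cell leaves its rest state after a time of order $\exp\{V/\sigma^2\}$, then $n$ strongly coupled cells need a time of order $\exp\{nV/\sigma^2\}$. Their argument uses the gradient structure of the normal form.

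We study the unreduced equations, with no gradient structure and no nearby bifurcation. The initial attractor may be an equilibrium or a limit cycle. We assume that the cell is bistable with finitely many limit sets, dissipative with bounded first and second derivatives, and uniformly controllable through the noise, and that its uncoupled (gating) variables contract under voltage clamp. We introduce a number $\varrho$ that measures the noise and the nonlinearity of the gating variables. If $\varrho<1$, the exponent of the transition time is exactly $nV$ as soon as the coupling strength times the algebraic connectivity exceeds a constant that depends only on the cell. The estimates are uniform in the size and the topology of the network. If $\varrho\ge1$, then for each $\theta<1/\varrho$ the exponent is at least $\theta nV$ under strong enough coupling. For every $\varrho>1$ we construct planar cells showing that $1/\varrho$ cannot be replaced by a larger number. In particular, the $n$-fold law can fail however strong the coupling is.
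\end{abstract}

\section{Introduction}

Gap junctions tie together the membrane potentials of neighboring cells. As a result, a coupled population can be much less sensitive to noise than its members are. This effect is called denoising. It was invoked in \cite{SRK} to account for the regular bursting of clusters of pancreatic $\beta$-cells. On the fast time scale a bursting cell is bistable, with a rest state and a spiking state. A natural measure of denoising is therefore the time that the noise needs to carry the network from one state to the other.

Medvedev and Zhuravytska \cite[Theorem 3.2]{MZ1}, building on \cite{MZ2}, found that near a saddle-node bifurcation strong coupling of $n$ cells multiplies the logarithm of the exit time from the rest state by $n$. We call this the \emph{$n$-fold law}. Their proof passes to a center manifold, discards the higher order terms, and treats the resulting gradient system. It estimates the first time that some cell crosses its threshold, and it requires the rescaled coupling to be at least $2/\lambda_1(L^1)$. Here $\lambda_1(L^1)$ is the least eigenvalue of the graph Laplacian with one row and column removed. On graphs of bounded degree with unit conductances, this requirement grows at least linearly in $n$. The noise tends to zero with $n$ fixed. Escape from the spiking state (Scenario~B of \cite{MZ1}) is left open. Section~5 of \cite{MZ1} also warns that denoising may fail away from the bifurcation, because gap junctions couple only one of the variables.

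More is known for gradient systems of scalar units. Berglund, Fernandez and Gentz \cite{BFG} located the threshold for synchronous transitions on a ring of double wells. Barret, Bovier and M\'el\'eard \cite{BBM} obtained sharp transition times for that model, uniformly in $n$. The results that we know of for non-gradient networks or general cells are local, formal or numerical, or concern moments rather than exit times. Tian and Mitarai \cite{TM} derived a Riccati test for the local optimality of the synchronous escape path of scalar units with mean field interaction. They observed numerically both the $n$-fold law and its failure. Ashwin, Creaser and Tsaneva-Atanasova \cite{ACT} computed quasipotentials of small networks. Ishii and Kori \cite{IK1,IK2} derived approximate equations for the mean of a network of scalar units. Tabareau, Slotine and Pham \cite{TSP} bounded the expected effect of noise on the mean of a synchronized network.

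In this paper we prove the $n$-fold law for multidimensional non-gradient cells that satisfy the four standing assumptions of \S\ref{cell} and one inequality, $\varrho<1$. The inequality holds near a saddle-node bifurcation. It also holds at any distance from a bifurcation if all variables are coupled, or if the gating variables carry no noise. The law is exact at finite coupling, and it covers escape from a limit cycle. The graph enters only through its algebraic connectivity, so on expanders a coupling strength independent of $n$ suffices. The admissible noise level is also independent of $n$. For $\varrho\ge1$ we prove a lower bound that is still linear in $n$, and for each $\varrho>1$ we show that its constant is the best possible. As in the theorem of \cite{MZ1}, the cells are identical and the slow variable of the burster is frozen.

The proof adds the spread of the cells to the quasipotential of one cell, evaluated at the network mean. The spread perturbs the mean, but creating it costs more action than the perturbation saves. Several ingredients are borrowed. The splitting into mean and spread, with a quadratic remainder, is that of \cite{TSP}. The inequality that fixes the weight of the spread is a constant coefficient relative of the Riccati equation in \cite{TM}. Making a subsolution strict and smooth by convex combination and mollification is a device of weak KAM theory \cite{FS}. The scheme of repeated trials comes from \cite{FW}.

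Section~\ref{model} describes the model, and Section~\ref{results} states the results. Section~\ref{sync} contains the basic inequality and its deterministic consequences. The exit time estimates are proved in Section~\ref{mech}, and their sharpness in Section~\ref{limits}. Section~\ref{discuss} discusses what remains open. Appendix~A treats conductance-based cells.

\section{The model}\label{model}

\subsection{The single cell}\label{cell}

The state of a cell is $x=(v,z)\in\R^{d_1}\times\R^{d_2}=\R^d$, with $d_1\ge1$ and $d_2\ge0$. The variables $v$ take part in the coupling, and the gating variables $z$ do not. The cell obeys
\begin{equation}\label{single}
dx=f(x)\,dt+\sigma\Sigma\,dw,\qquad f=(f_1,f_2),
\end{equation}
where $w$ is a standard Brownian motion in $\R^d$. The matrix $\Sigma$ may be singular. Its row blocks are $\Sigma_1$ and $\Sigma_2$. We write $\Phi_t$ for the flow of $f$, and $x^u$ for a solution of the control system $\dot x=f(x)+\Sigma u$. Matrix norms are operator norms. The following assumptions hold throughout the paper.

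\begin{description}
\item[(GR)] $f\in C^2$, $|Df|\le\ell$, $D^2f$ is bounded, and $x\cdot f(x)\le C_0-c_0|x|^2$ with $c_0>0$.
\item[(CL)] There is $\beta>0$ such that $\zeta\cdot\partial_zf_2(x)\zeta\le-\beta|\zeta|^2$ for all $x$ and $\zeta$.
\item[(BS)] There are disjoint compact invariant asymptotically stable sets $\cA,\cA'$ whose basins $\cB,\cB'$ have dense union. The set $\cA$ is the $\omega$-limit set of some point. There is a finite list of $\omega$-limit sets such that every $\omega$-limit set meets one of them.
\item[(ST)] There is $\Lambda$ with the following property. For every initial point, every $u\in L^2(0,1)$ and every $y\in\R^d$, some $\tilde u$ with $\|\tilde u-u\|_{L^2}\le\Lambda|y|$ gives $x^{\tilde u}(1)=x^u(1)+y$.
\end{description}

Condition (CL) says that the gating variables relax when the voltage is clamped. We measure their noise and their nonlinearity by
\[
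\nu=|\Sigma_2|,\qquad m=\sup_{x,\ |\zeta|=1}\big|\partial_z^2f(x)[\zeta,\zeta]\big|.
\]
If $d_2=0$, we put $\nu=m=0$ and $\beta=1$.

\subsection{The quasipotential}

Let $S(x,y)$ be the infimum of the action $\frac12\int_0^T|u|^2dt$ over all $T\ge1$ and all controls with $x^u(0)=x$ and $x^u(T)=y$. Fix $a\in\cA$ and define
\[
U=S(a,\cdot),\qquad V=\inf_{\cB'}U,\qquad H(x,\pi)=\pi\cdot f(x)+\tfrac12|\Sigma^\tp\pi|^2.
\]
Thus $U$ is the quasipotential \cite{FW} and $V$ is the barrier of one cell.

We use the converse Lyapunov theorem \cite{W} in the following form. There is a smooth function $W:\cB\to[0,\infty)$ with compact sublevel sets, vanishing exactly on $\cA$, such that $\nabla W\cdot f<0$ on $\cB\setminus\cA$. The same holds for $\cA'$.

\begin{lem}\label{quasi}
\begin{enumerate}
\item[(a)] $U$ does not depend on $a$, vanishes on $\cA$, and has compact sublevel sets. The function $\sqrt{2U}$ is $\Lambda$-Lipschitz.
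\item[(b)] $U$ does not increase along $\Phi_t$. It takes finitely many values on the union of all $\omega$-limit sets.
\item[(c)] $V=\min_{\cA'}U>0$. For every $x$, we have $\min_{\cA\cup\cA'}S(x,\cdot)=0$ and $\min_{\cA'}S(x,\cdot)\le V$.
\item[(d)] For $V_*\ge V$, the function $\phi=\min(U,V_*)$ is $\Lambda\sqrt{2V_*}$-Lipschitz, and $H(x,\nabla\phi(x))\le0$ almost everywhere.
\end{enumerate}
\end{lem}

\begin{proof}
Apply (ST) on the last unit of time of a path. This shows that $\sqrt{2S}$ is finite and $\Lambda$-Lipschitz in its second argument. Applied on the first unit of time, together with Gronwall's inequality, (ST) shows that it is $\Lambda e^\ell$-Lipschitz in the first argument. By continuity, $S(x,y)=0$ if $y\in\omega(x)$, and also if $x$ and $y$ lie in the same $\omega$-limit set. By the triangle inequality for $S$, the function $U$ is independent of $a$ and constant on each $\omega$-limit set. Concatenation of paths gives
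\begin{equation}\label{dpp}
U(x^u(t))\le U(x^u(0))+\tfrac12\int_0^t|u|^2,\qquad t\ge0.
\end{equation}
By (GR), $\frac d{dt}|x^u|^2\le2C_0-c_0|x^u|^2+|\Sigma|^2|u|^2/c_0$. Hence $|x|^2\le C(1+U(x))$. With (BS), this proves (a) and (b).

The identity in (c) follows from (b). The two statements about $S$ are clear for $x\in\cB\cup\cB'$, and they extend to all $x$ by continuity. A path from $\cA$ to $\cB'$ must cross the compact set $\{1\le W\le2\}$. On this set $\frac d{dt}W(x^u)\le-c'+C|u|\le C^2|u|^2/(4c')$ for some $c'>0$. Hence $V>0$.

The Lipschitz bound in (d) follows from (a). Inequality \eqref{dpp} also holds for $\phi$. At a point $x$ where $\phi$ is differentiable, take the constant control $u=\Sigma^\tp\nabla\phi(x)$ and let $t\to0$.
\end{proof}

Let $p$ be the Lipschitz constant of $\min(U,V)$. Our results are expressed through the number
\begin{equation}\label{rho}
\varrho=\frac{p\,m\,\nu^2}{\beta^2}.
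\end{equation}
It can be bounded without computing $U$, since Lemma~\ref{quasi} gives
\begin{equation}\label{pbound}
p\le\Lambda\sqrt{2V}\le\Lambda^2\dist(\cA,\cB').
\end{equation}

\subsection{The coupled network}

Let $L$ be the Laplacian of a connected undirected weighted graph on $n$ vertices. Its algebraic connectivity $\ac$ is the second smallest eigenvalue of $L$. The network state $X=(x_1,\dots,x_n)$ solves
\begin{equation}\label{net}
dx_i=\Big(f(x_i)-g\sum_jL_{ij}Jx_j\Big)dt+\sigma\Sigma\,dw_i,\qquad
J=\begin{pmatrix}J_0&0\\0&0\end{pmatrix}.
\end{equation}
Here the $w_i$ are independent, and $\eta\cdot J_0\eta\ge|\eta|^2$ for $\eta\in\R^{d_1}$. We include the single cell as the case $n=1$, with $g\ac=\infty$.

Let $\bA=\{(x,\dots,x):x\in\cA\}$. Let $\bB$ be the set of states whose noise-free trajectories tend to $\bA$. Define $\bA'$ and $\bB'$ in the same way. The exit time and the transition time are
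\[
\tau=\inf\{t:X_t\notin\bB\},\qquad \tau'=\inf\{t:X_t\in\bB'\}.
\]
Clearly $\tau\le\tau'$. For statements about $\tau$ we need one more condition.
\begin{description}
\item[(SP)] $U\ge V$ outside $\cB$.
\end{description}
It holds whenever $\partial\cB\subset\overline{\cB'}$, because then $\R^d\setminus\cB=\overline{\cB'}$. This is the case for the rest state in \cite{MZ1}, whose basin is bounded by the stable manifold of a saddle.

\subsection{Examples of cells}

\begin{ex}
If $\Sigma$ is invertible, then (ST) holds with $\Lambda=(1+\ell)|\Sigma^{-1}|$. To see this, replace the path $x^u(t)$ by $x^u(t)+ty$.
\end{ex}

\begin{ex}\label{planar}
Consider a planar conductance-based cell, such as the fast subsystem in \cite{MZ1}, with $\Sigma=\operatorname{diag}(1,k)$ and $k\ge0$. In Appendix~A we modify its vector field outside the physiological range so that (GR), (CL) and (ST) hold, with $\Lambda$ independent of $k$. The modification creates no new limit sets. Suppose that the phase portrait consists of a stable rest state, a stable cycle, and finitely many saddles and sources. Then (BS) holds with either attractor in the role of $\cA$.
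\end{ex}

\section{Transitions in the coupled model}\label{results}

\begin{thm}\label{main}
Assume (GR), (CL), (BS) and (ST). Let $\theta\in(0,1]$ satisfy $\theta\varrho<1$. There is a constant $K$, depending only on the cell and on $\theta$, with the following property. For each $h\in(0,\theta V)$ there is $\mu_0>0$, depending only on the cell, $\theta$ and $h$, such that the conditions
\begin{equation}\label{regime}
g\ac\ge K,\qquad \sigma^2\Big(\frac1n+\frac1{g\ac}+\nu^2\Big)\le\mu_0
\end{equation}
imply, for every $X_0\in\bA$,
\begin{equation}\label{bounds}
\Pb\Big\{\tau'\le\exp\frac{n(\theta V-h)}{\sigma^2}\Big\}\le\exp\Big\{-\frac{nh}{2\sigma^2}\Big\},
\qquad
\E\tau'\le\exp\frac{n(V+h)}{\sigma^2}.
\end{equation}
If $\varrho<1$, we may take $\theta=1$. In that case, for every fixed network with $g\ac\ge K$ and every $X_0\in\bB$,
\begin{equation}\label{law}
\sigma^2\ln\tau'\to nV\ \text{ in probability},\qquad \sigma^2\ln\E\tau'\to nV\qquad(\sigma\to0).
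\end{equation}
Under (SP), all these statements also hold for $\tau$.
\end{thm}

\begin{cor}\label{cases}
Assume (GR), (CL), (BS) and (ST). Then $\varrho<1$, and hence \eqref{law} holds for $g\ac\ge K$, in each of the following cases:
\begin{enumerate}
\item[(a)] all variables are coupled, or the gating variables carry no noise;
\item[(b)] $f$ is affine in the gating variables;
\item[(c)] $m\nu^2\Lambda^2\dist(\cA,\cB')<\beta^2$.
\end{enumerate}
In case (a) the noise need not be small. For every fixed $\sigma>0$ and $X_0\in\bA$, we have $n^{-1}\ln\E\tau'\to V/\sigma^2$ along any sequence of networks with $n\to\infty$ and $g\ac\to\infty$.
\end{cor}

\begin{proof}
Use \eqref{rho} and \eqref{pbound}. In case (a) we have $\nu=0$, so \eqref{regime} eventually holds for each $h$.
\end{proof}

\begin{rem}
For the cell of Example~\ref{planar} we have $\nu=k$. Thus (c) holds for small $k$ at any distance from a bifurcation. For any fixed $k$, it holds when $\cA$ is close enough to the saddle that separates the basins. This covers the rest state near the saddle-node bifurcation, which is the setting of \cite[Theorem 3.2]{MZ1}. It also covers the cycle near the homoclinic bifurcation. Taking the cycle as $\cA$ gives Scenario~B of \cite{MZ1} with the slow variable frozen.
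\end{rem}

The next result shows that the bound $1$ in the condition $\theta\varrho<1$ cannot be raised.

\begin{thm}\label{sharp}
Let $\varrho_0>1$ and $\epsilon>0$. There is a cell with $d_1=d_2=1$, invertible diagonal $\Sigma$ and $\varrho=\varrho_0$ that satisfies (GR), (CL), (BS), (ST) and (SP) and has the following property. There are $n_0$ and $K_0$ such that, for every network with $J_0=1$, $n\ge n_0$ and $g\ac\ge K_0$, and for $X_0\in\bA$,
\[
\limsup_{\sigma\to0}\sigma^2\ln\E\tau'\le(\varrho_0^{-1}+\epsilon)\,nV.
\]
\end{thm}

Our assumptions are global because an action of order $n$ can carry one cell very far. For a network of given size, only a bounded region matters.

\begin{prop}\label{local}
Let $f$ satisfy (GR), (CL), (BS), (ST) and $\Lambda\sqrt{2V}\,m\nu^2<\beta^2$. Fix $n$. Let $\Omega$ be an open set that contains $\cA'$ and all points at distance at most $\nu\sqrt{2nV/\beta}$ from $\{U\le V\}$. Let $\hat f$ be any $C^1$ field equal to $f$ on $\Omega$. If $g\ac$ is large enough, then the network built from $\hat f$, started in its basin of $\bA$, satisfies $\sigma^2\ln\tau'\to nV$ in probability. If $f$ satisfies (SP), the same holds for $\tau$.
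\end{prop}

\section{Synchronization}\label{sync}

In this section and the next we fix $V_*\ge V$ and $\theta\in(0,1]$ such that
\begin{equation}\label{small}
\theta p_*m\nu^2<\beta^2,
\end{equation}
where $p_*$ is the Lipschitz constant of $\phi=\min(U,V_*)$. Theorem~\ref{main} uses only $V_*=V$. Unless we say that the network is fixed, no constant depends on $n$, $L$, $g$, $\sigma$, or the weight $\kappa$ introduced below.

\subsection{The mean and the spread}

Write $\langle\cdot\rangle$ for the average over the cells, and set
\[
\bar x=\langle x_i\rangle,\qquad \xi_i=x_i-\bar x=(\eta_i,\zeta_i),\qquad r=\langle f(x_i)\rangle-f(\bar x),
\]
\[
s_1=\langle|\eta_i|^2\rangle,\qquad s_2=\langle|\zeta_i|^2\rangle,\qquad s=s_1+s_2.
\]
Since $\langle\xi_i\rangle=0$, the linear term in the Taylor expansion of $r$ vanishes. Thus $|r|\le Cs$, and also $|r|\le\ell\sqrt s$. For weights $q$ and $\kappa$, define
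\[
Q=q(\kappa s_1+s_2),\qquad \Gamma=2q^2\big\langle|\kappa\Sigma_1^\tp\eta_i+\Sigma_2^\tp\zeta_i|^2\big\rangle.
\]
A dot denotes the derivative along the noise-free network.

\begin{lem}\label{key}
Let $q=\beta/(2\nu^2)$ if $\nu>0$. If $\nu=0$, let $q$ be any number greater than $\theta p_*m/(4\beta)$. There are $c,K>0$ such that, whenever $g\ac\ge K$ and $K/(g\ac)\le\kappa\le1$,
\begin{equation}\label{keyineq}
\theta p_*|r|+\dot Q+\Gamma\le-cs\le-\frac cq\,Q\qquad\text{on }\R^{nd}.
\end{equation}
\end{lem}

\begin{proof}
Fix $\delta>0$, and absorb the mixed terms $|\eta_i||\zeta_i|$ by Young's inequality. Taylor's formula and the definitions of $m$ and $\nu$ give
\[
|r|\le\tfrac12(m+\delta)s_2+C_\delta s_1,\qquad \Gamma\le2q^2\big((\nu^2+\delta)s_2+C_\delta s_1\big).
\]
Since $L$ is symmetric and $\sum_i\eta_i=0$, we have $\sum_{i,j}L_{ij}\,\eta_i\cdot J_0\eta_j\ge\ac ns_1$. Together with (GR) and (CL), this gives
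\begin{align*}
\tfrac12\dot s_1&\le\big\langle\eta_i\cdot(f_1(x_i)-f_1(\bar x))\big\rangle-g\ac s_1\le\delta s_2+(C_\delta-g\ac)s_1,\\
\tfrac12\dot s_2&=\big\langle\zeta_i\cdot(f_2(x_i)-f_2(\bar x))\big\rangle\le-(\beta-\delta)s_2+C_\delta s_1.
\end{align*}
Now use $\kappa\le1$ and $\kappa g\ac\ge K$. The left side of \eqref{keyineq} is at most
\begin{multline*}
\Big[\tfrac12\theta p_*(m+\delta)-2q(\beta-2\delta)+2q^2(\nu^2+\delta)\Big]s_2\\
+\Big[(\theta p_*+4q+2q^2)C_\delta-2qK\Big]s_1.
\end{multline*}
At $\delta=0$ the first bracket equals $\frac12(\theta p_*m-\beta^2/\nu^2)$ if $\nu>0$, and $\frac12\theta p_*m-2q\beta$ if $\nu=0$. It is negative in both cases. Choose $\delta$ small, and then $K$ large. The last inequality in \eqref{keyineq} holds because $Q\le qs$.
\end{proof}

From now on $g$, $q$ and $\kappa$ are as in Lemma~\ref{key}. For $n=1$ we have $s=Q=0$. Put
\[
\lambda=\frac n{\sigma^2},\qquad \mu=\sigma^2\Big(\frac1n+\kappa+\nu^2\Big),
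\]
so that $\lambda\ge1/\mu$. By It\^o's formula,
\begin{align}
d\bar x&=(f(\bar x)+r)\,dt+\lambda^{-1/2}\Sigma\,d\bar w,\label{mean}\\
dQ&=(\dot Q+\iota)\,dt+\frac{2q\sigma}n\sum_i(\kappa\eta_i,\zeta_i)\cdot\Sigma\,dw_i.\label{spread}
\end{align}
Here $\bar w=n^{-1/2}\sum_iw_i$ is a standard Brownian motion, and
\[
\iota=q\sigma^2(1-n^{-1})\big(\kappa\operatorname{tr}\Sigma_1\Sigma_1^\tp+\operatorname{tr}\Sigma_2\Sigma_2^\tp\big)\le C\mu.
\]
The quadratic variation of $Q$ grows at the rate $2\Gamma/\lambda$. The covariation of $Q$ and $\bar x$ is zero, because $\sum_i\xi_i=0$.

\subsection{The basins of the network}

For a compact set $\mathcal T\subset\R^d$, let $\cN_\delta(\mathcal T)=\{X:\dist(\bar x,\mathcal T)\le\delta,\ Q\le\delta\}$. Define
\begin{equation}\label{Psi}
\Psi(X)=\theta\phi(\bar x)+Q.
\end{equation}

\begin{lem}\label{basins}
\begin{enumerate}
\item[(a)] There is $\delta_0>0$ such that $\cN_{\delta_0}(\cA)\subset\bB$ and $\cN_{\delta_0}(\cA')\subset\bB'$. In particular, $\bB$ and $\bB'$ are open.
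\item[(b)] $\Psi$ does not increase along noise-free trajectories, and $\bB'\subset\{\Psi\ge\theta V\}$. Under (SP), $\{\Psi<\theta V\}\subset\bB$.
\end{enumerate}
\end{lem}

\begin{proof}
Along a noise-free trajectory, \eqref{keyineq} gives $s\to0$, $r\to0$ and $\int_0^\infty|r|\,dt\le CQ(X_0)$. While $\bar x$ stays in a given compact subset of $\cB$,
\[
\frac d{dt}W(\bar x)\le(\nabla W\cdot f)(\bar x)+C|r|.
\]
If $\bar x$ stays in that set forever, it follows that $W(\bar x)\to0$, and so $X_0\in\bB$. Applied on $\{W\le1\}$, the same inequality shows that $\bar x$ never leaves $\{W\le1\}$ if $W(\bar x_0)$ and $Q(X_0)$ are small. The argument for $\cA'$ is identical. This proves (a).

We have $\bar x(t+t')=\Phi_{t'}(\bar x(t))+t'r+o(t')$ and $\phi\circ\Phi_{t'}\le\phi$. Hence the upper right derivative of $\Psi$ is at most $\theta p_*|r|+\dot Q\le0$. Since $\Psi\ge\theta V$ on $\bA'$, the same bound holds on $\bB'$. If $\Psi(X_0)<\theta V$, then $\bar x$ stays in the compact set $\{U\le\Psi(X_0)/\theta\}$. Under (SP) this set lies in $\cB$, so $X_0\in\bB$.
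\end{proof}

\section{The mechanism of denoising}\label{mech}

Let $\cL$ be the generator of \eqref{net}. Let $T'$ be the hitting time of $\cN_{\delta_0}(\cA')$.

\subsection{Synchronous escape}

Put $M=|\bar x|^2+2\ell^2Q/(cc_0)$. By \eqref{mean}, \eqref{spread}, (GR) and Lemma~\ref{key},
\begin{equation}\label{LQ}
\cL|\bar x|^2\le2C_0-c_0|\bar x|^2+\ell^2s/c_0+C\mu,\qquad \cL Q\le-cs+C\mu.
\end{equation}
Hence there are $C_1,c_1>0$ such that, for $\mu\le1$,
\begin{equation}\label{LM}
\cL M\le C_1-c_1M,\qquad \E M(X_t)\le M(X_0)+C_1/c_1.
\end{equation}

\begin{lem}\label{steer}
Let $(\mathcal T,I)$ be either $(\cA\cup\cA',0)$ or $(\cA',V)$. Given $R,\delta,\epsilon>0$, there is $T$ such that, for all small $\mu$ and all $X_0$ with $M(X_0)\le R$,
\[
\Pb\{X_t\in\cN_\delta(\mathcal T)\text{ for some }t\le T\}\ge e^{-\lambda(I+\epsilon)}.
\]
\end{lem}

\begin{proof}
\begin{enumerate}
\item Let $R_1^2=4(R+C_1/c_1)$. By Lemma~\ref{quasi}(c), continuous dependence and compactness, there is a finite family of controls, each of action at most $I+\epsilon/2$, such that every $x$ with $|x|\le R_1$ is brought within $\delta/2$ of $\mathcal T$ by one of them.

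\item Suppose first that $|\bar x_0|\le R_1$ and $Q(X_0)\le\gamma$. Let $u$, defined on $[0,T_u]$, be the control assigned to $\bar x_0$. Let $\tilde\Pb$ be the measure under which every $w_i$ has drift $u/\sigma$. By Girsanov's theorem, its relative entropy with respect to $\Pb$ is at most $\lambda(I+\epsilon/2)$.

The added drift is the same in all cells, so it does not appear in \eqref{spread}. Therefore
\[
\tilde\E Q(X_t)+c\int_0^t\tilde\E s\le\gamma+C\mu t.
\]
Equation \eqref{mean} acquires the drift $\Sigma u$. Since $|r|\le Cs$, Gronwall's inequality gives
\[
\tilde\E|\bar x(T_u)-x^u(T_u)|\le C'(\gamma+\sqrt\mu).
\]
Thus the event $D=\{X_{T_u}\in\cN_\delta(\mathcal T)\}$ satisfies $\tilde\Pb(D)\to1$, uniformly, as $\gamma,\mu\to0$. The entropy inequality reads
\[
\tilde\Pb(D)\ln\frac1{\Pb(D)}\le\lambda(I+\epsilon/2)+\ln2.
\]
We can therefore fix $\gamma$ so that $\Pb(D)\ge2e^{-\lambda(I+\epsilon)}$ for all small $\mu$.

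\item For general $X_0$, \eqref{LQ} gives $\E Q(X_t)\le e^{-ct/q}Q(X_0)+C\mu$. This is at most $\gamma/4$ at some fixed time $T_1$, if $\mu$ is small. By \eqref{LM} and Markov's inequality, $X_{T_1}$ satisfies the conditions of Step~2 with probability at least $1/2$. The Markov property completes the proof.\qedhere
\end{enumerate}
\end{proof}

\begin{lem}\label{upper}
Given $R,h>0$, we have $\E T'\le e^{\lambda(V+h)}$ for all small $\mu$ and all $X_0$ with $M(X_0)\le R$.
\end{lem}

\begin{proof}
Enlarge $R$ so that $\cL M\le-1$ on $\{M\ge R\}$. The mean time to enter $\{M\le R\}$ from a state $X$ is then at most $M(X)$. Take $T$ from Lemma~\ref{steer} with $\mathcal T=\cA'$, $\delta=\delta_0$ and $\epsilon=h/2$. A trial consists of running the process for time $T$ and then waiting until it is in $\{M\le R\}$. Given the past, a trial has mean length at most $T+R+C_1/c_1$, and it visits $\cN_{\delta_0}(\cA')$ with probability at least $e^{-\lambda(V+h/2)}$. Hence $\E T'\le(T+R+C_1/c_1)e^{\lambda(V+h/2)}$.
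\end{proof}

\subsection{The lower bound}

Inequality \eqref{keyineq} and Lemma~\ref{quasi}(d) suggest that $e^{\lambda\Psi}$ is almost a supermartingale. There are two obstacles. The function $\phi$ is not smooth, and small errors accumulate over exponentially long times. We remove the errors away from finitely many levels of $\Psi$. We then use Lemma~\ref{steer} to limit the time spent near the remaining levels.

\begin{lem}\label{lower}
Let $0<h<\theta V_*$, and let $T_*$ be the hitting time of $\{\Psi\ge\theta V_*-h/4\}$. There is $\epsilon>0$ such that, for all small $\mu$ and all $X_0$ with $\Psi(X_0)\le\epsilon$,
\[
\Pb\big\{T_*\le\min\big(T',e^{\lambda(\theta V_*-h)}\big)\big\}\le e^{-\lambda h/2}.
\]
\end{lem}

\begin{proof}
Let $\cC$ consist of $\theta V_*$ and the values of $\theta\phi$ on the $\omega$-limit sets of $f$. This set is finite and contains $0$. Put $N=|\cC|$ and $\epsilon=h/(50N)$.
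\begin{enumerate}
\item \emph{A smooth subsolution.} The set $\mathcal K=\{x:\dist(\theta\phi(x),\cC)\ge\epsilon\}$ is compact. Along each orbit, $\theta\phi$ decreases to a value in $\cC$. By compactness and monotonicity, there is $T_2$ such that
\[
\Delta:=\phi-\phi\circ\Phi_{T_2}\ge\epsilon/2\quad\text{on }\mathcal K.
\]
The function $\Delta$ is nonnegative and Lipschitz on $\R^d$. The function $\tilde\phi=\int_0^{T_2}\phi\circ\Phi_t\,dt$ is bounded and Lipschitz, and $\nabla\tilde\phi\cdot f=-\Delta$ almost everywhere. For $0<\alpha<1$, let $\psi_0=(1-\alpha)\phi+\alpha^2\tilde\phi$. By the convexity of $H(x,\cdot)$ and Lemma~\ref{quasi}(d),
\[
H(x,\nabla\psi_0)\le\alpha H(x,\alpha\nabla\tilde\phi)\le-\alpha^2\Delta+C_\epsilon\alpha^3\quad\text{a.e.}
\]
Let $\psi$ be the mollification of $\psi_0$ with a kernel of radius $\alpha^3$. Its Hessian is bounded. Since $f$ and $\Delta$ are Lipschitz, Jensen's inequality gives
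\begin{equation}\label{strict}
H(x,\nabla\psi(x))\le-\alpha^2\Delta(x)+C_\epsilon\alpha^3\quad\text{for all }x,
\end{equation}
with a larger $C_\epsilon$. For small $\alpha$ we also have $|\psi-\phi|\le\epsilon$ and $|\nabla\psi|\le p_*$.

\item \emph{The generator.} Let $Y=\theta\psi(\bar x)+Q$, so that $|Y-\Psi|\le\epsilon$. By \eqref{mean} and \eqref{spread}, we have $\cL e^{\lambda Y}=\lambda\mathcal Re^{\lambda Y}$ with
\[
\mathcal R=H(\bar x,\theta\nabla\psi)+\theta\nabla\psi\cdot r+\dot Q+\Gamma+\iota+\frac\theta{2\lambda}\operatorname{tr}(\Sigma\Sigma^\tp D^2\psi).
\]
Since $H(x,\theta\pi)\le\theta H(x,\pi)$, inequalities \eqref{keyineq} and \eqref{strict} give
\[
\mathcal R\le-\theta\alpha^2\Delta(\bar x)-\frac cq\,Q+C_\epsilon\alpha^3+C_{\epsilon,\alpha}\mu.
\]
If $\dist(Y,\cC)\ge3\epsilon$, then $Q\ge\epsilon$ or $\bar x\in\mathcal K$. Choose $\alpha$ small, and then $\mu$ small. We obtain
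\begin{equation}\label{sign}
\mathcal R\le1\ \text{ everywhere},\qquad \mathcal R\le0\ \text{ where }\dist(Y,\cC)\ge3\epsilon.
\end{equation}

\item \emph{One ascent.} Let $b=\theta V_*-h/4-\epsilon$, and let $T_b$ be the hitting time of $\{Y\ge b\}$. Then $T_b\le T_*$. The points of $[0,b]$ at distance at least $3\epsilon$ from $\cC$ form at most $N$ disjoint intervals $[a_j,b_j]$. These satisfy $a_j\ge3\epsilon$, and their total length is at least $b-6N\epsilon$.

By \eqref{sign}, $\cL e^{\lambda Y}\le\lambda e^{\lambda a_j}$ on $\{Y\le b_j\}$. By optional stopping, the probability of passing from a state with $Y\le a_j$ to the level $b_j$ within time $t$ is at most $(1+\lambda t)e^{-\lambda(b_j-a_j)}$. The intervals must be crossed in turn. So the strong Markov property gives, for any starting state with $Y\le3\epsilon$,
\begin{equation}\label{ascent}
\Pb\{T_b\le t\}\le(1+\lambda t)^Ne^{-\lambda(b-6N\epsilon)}.
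\end{equation}

\item \emph{Returns.} On $\{Y<b\}$ we have $U(\bar x)<V_*$ and $Q<V_*$, so $M$ is bounded there. Let $\mathcal Z=\{Y\le3\epsilon\}\cup\cN_{\delta_0}(\cA')$. This set contains $\cN_\delta(\cA\cup\cA')$ for small $\delta$. By Lemma~\ref{steer}, from any point of $\{Y<b\}$ the process reaches $\mathcal Z$ within a fixed time $T$ with probability at least $e^{-\lambda\epsilon}$. Put $t_0=e^{2\lambda\epsilon}$. For large $\lambda$, the probability of staying in $\{Y<b\}\setminus\mathcal Z$ throughout a given time interval of length $t_0$ is at most
\begin{equation}\label{linger}
(1-e^{-\lambda\epsilon})^{\lfloor t_0/T\rfloor}\le\exp\{-e^{\lambda\epsilon}/(2T)\}.
\end{equation}

\item \emph{Summation.} We have $Y(X_0)\le2\epsilon<b$, so $T_b>0$. Let $D_j$ be the event that $jt_0<T_b\le(j+1)t_0$ and $T_b\le T'$. The event $D_0$ is covered by \eqref{ascent}. For $j\ge1$, consider the interval $[(j-1)t_0,jt_0]$. On $D_j$, the process either stays in $\{Y<b\}\setminus\mathcal Z$ throughout this interval, or visits $\{Y\le3\epsilon\}$ during it. In the second case it reaches the level $b$ within time $2t_0$ of the first such visit. By \eqref{ascent} and \eqref{linger},
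\[
\Pb(D_j)\le e^{-\lambda(b-9N\epsilon)}\qquad(j\ge0)
\]
for large $\lambda$. The event in the lemma is covered by at most $2e^{\lambda(\theta V_*-h)}$ of the $D_j$. Its probability is therefore at most $2e^{-\lambda(3h/4-10N\epsilon)}$, which is below $e^{-\lambda h/2}$ for large $\lambda$.\qedhere
\end{enumerate}
\end{proof}

\subsection{The exit times}

\begin{proof}[Proof of Theorem~\ref{main}]
Take $V_*=V$ and $\kappa=K/(g\ac)$. Then \eqref{small} is the hypothesis $\theta\varrho<1$, and \eqref{regime} gives $\mu\le\max(1,K)\mu_0$. By Lemma~\ref{basins}, $T_*\le\tau'\le T'$. Under (SP) we also have $T_*\le\tau\le\tau'$. Since $\Psi=0$ and $M$ is bounded on $\bA$, Lemmas~\ref{upper} and~\ref{lower} give \eqref{bounds}.

Now fix the network and $X_0\in\bB$. Lemma~\ref{upper} still applies. The noise-free trajectory enters $\{\Psi<\epsilon\}$ in finite time and stays in the open set $\bB$. Up to that time the random trajectory does the same, with probability tending to one as $\sigma\to0$. From then on Lemma~\ref{lower} applies. Since $h$ is arbitrary, these bounds and Markov's inequality give \eqref{law}.
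\end{proof}

\begin{proof}[Proof of Proposition~\ref{local}]
Take $\theta=\kappa=1$. The compact sets $\{U\le V_*\}$ shrink to $\{U\le V\}$ as $V_*\downarrow V$. By Lemma~\ref{quasi}(d), we can choose $V_*>V$ satisfying \eqref{small}, and $q$ as in Lemma~\ref{key}, so that $\Omega$ contains all points within $\sqrt{nV_*/q}$ of $\{U\le V_*\}$. Since $|\xi_i|^2\le nQ/q$, every cell lies in $\Omega$ when $X\in\mathcal D:=\{\Psi<V_*\}$. The set $\mathcal D$ is forward invariant by Lemma~\ref{basins}. Hence the two noise-free networks have the same trajectories in $\mathcal D$, and their basins have the same intersections with $\mathcal D$.

Let $3h<V_*-V$, and start near $\bA$. By Lemmas~\ref{upper} and~\ref{lower}, with probability tending to one we have $T'\le e^{\lambda(V+2h)}$ and $T_*>T'$. On this event the two networks, driven by the same noise, coincide and stay in $\mathcal D$ up to time $T'$. So they have the same $\tau$ and the same $\tau'$. By \eqref{pbound} we have $\varrho<1$, and Theorem~\ref{main} applies to $f$.

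For each $h$, all the estimates used are uniform in a neighborhood of $\bA$. From any point of its basin, the network built from $\hat f$ reaches this neighborhood in bounded time without leaving the basin, with probability tending to one.
\end{proof}

\section{The limits of denoising}\label{limits}

\subsection{Escape through the gating variables}

Gap junctions equalize the voltages but do not act on the gating variables. A small fraction of the cells can therefore make a large excursion in $z$ and supply current to all the others. The example below is built on this. Escape paths with one leading unit were seen numerically, in a different model, in \cite{TM}.

\begin{proof}[Proof of Theorem~\ref{sharp}]
\begin{enumerate}
\item \emph{The cell.} Let $b>2$ be large, and put $\beta=b^2$. Choose a smooth function $F$ with exactly three zeros $0,1,2$, all simple, such that $F(v)=-v$ for large $|v|$ and
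\[
|F|\le1\text{ on }[-3,1],\qquad F\ge\tfrac12\text{ on }[-3,-1],\qquad F=-1\text{ on }[b^{-1},1-b^{-1}].
\]
Let $G\ge0$ be smooth with compact support in $(2b,\infty)$. Consider
\[
dv=(F(v)+G(z))\,dt+\sigma\,dw_1,\qquad dz=-\beta z\,dt+\sigma\beta\,dw_2.
\]
Conditions (GR), (CL) and (ST) hold. Every orbit tends to one of three equilibria, and the stable manifold of the saddle $(1,0)$ has measure zero. So (BS) holds with $\cA=\{(0,0)\}$ and $\cA'=\{(2,0)\}$.

\item \emph{Its barrier.} Let $U_0(v)=-2\int_0^vF$. Moving the second coordinate from $0$ to $z$ costs at least $z^2/\beta$. Thus a path of action less than $4$ never meets the support of $G$. For such paths the system is a product of two scalar gradient systems. It follows that $V=U_0(1)\in[2-4/b,2]$, and that
\[
\min(U,V)=\min\big(U_0(v)+z^2/\beta,\ V\big)\ \text{ for }v\le1,\qquad U\ge V\ \text{ for }v\ge1.
\]
On $\{U<V\}$ we have $-3<v<1$ and $z^2<2\beta$. This gives (SP), and also $4\le p^2\le4+8/\beta$. Note that $p$ does not depend on $G$.

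Since $\nu=\beta$, we have $\varrho=pm$ with $m=\max|G''|$. Choose $G$ so that $m=\varrho_0/p$, $G''\ge0$ on $(-\infty,Z]$, and $G''=m$ on $[2b+1,Z]$. For large $Z$,
\[
G(Z)\ge\tfrac12(1-b^{-1})mZ^2\ge b.
\]

\item \emph{A path of the network.} Start at $X=0$, and select $n_1=\lceil nb/G(Z)\rceil$ cells. In each of them, raise $z$ linearly to $Z$ in time $1/\beta$, hold it there for time $t_1=(1+b^{-1})/(b-2)$, and then release it. Apply no other control. The control in a selected cell is $z+\dot z/\beta$, so the total action $I$ satisfies
\begin{equation}\label{cost}
\frac In\le\frac{n_1Z^2}n\Big(\frac2\beta+\frac{t_1}2\Big)
\le\frac p{\varrho_0(1-b^{-1})}\Big(\frac4b+\frac{b+1}{b-2}\Big)+O(n^{-1}).
\end{equation}
As $b\to\infty$, the first term on the right tends to $2/\varrho_0$, and $V\to2$. Fix $b$, and then $n_0$, so that $I\le(\varrho_0^{-1}+\epsilon)nV$ for $n\ge n_0$.

\item \emph{The path ends in $\bB'$.} Along the path,
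\[
\tfrac12\tfrac d{dt}s_1\le(\ell-g\ac)s_1+\|G\|_\infty\sqrt{s_1}.
\]
For $g\ac>\ell$ this gives $\sqrt{s_1}\le\|G\|_\infty/(g\ac-\ell)$. The mean voltage therefore satisfies
\[
\frac{d\bar v}{dt}\ge F(\bar v)-\gamma+\langle G(z_i)\rangle,\qquad \gamma=\frac{\ell\|G\|_\infty}{g\ac-\ell}.
\]
Take $K_0$ so large that $\gamma<\min(1,F(1+b^{-1}))$. By the comparison principle, all $v_i$ remain nonnegative. During the holding period $\langle G(z_i)\rangle\ge b$, so $d\bar v/dt\ge b-2$ as long as $\bar v\le1+b^{-1}$. Thus $\bar v$ reaches $1+b^{-1}$, and it never falls below this level afterwards. After the release, $z_i\to0$ and all $G(z_i)$ eventually vanish. Then $s_1\to0$ and $\bar v\to2$.

\item \emph{The transition time.} Enlarge $K_0$ so that Sections~\ref{sync} and~\ref{mech} apply with $\theta=1/(2\varrho_0)$. Fix the network and $h>0$. For small $\delta$, the control of Step~3 takes $\cN_\delta(\cA)$ into a compact subset of the open set $\bB'$. Give each $w_i$ the drift prescribed by this control, divided by $\sigma$. The relative entropy is $I/\sigma^2$. As in Lemma~\ref{steer}, the process passes from $\cN_\delta(\cA)$ to $\bB'$ in bounded time with probability at least $e^{-(I+h)/\sigma^2}$, for small $\sigma$.

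Combine this with Lemma~\ref{steer} for $\mathcal T=\cA\cup\cA'$. From $\{M\le R\}$, the process reaches $\bB'$ in bounded time with probability at least $e^{-(I+2h)/\sigma^2}$. The trials of Lemma~\ref{upper} now give $\limsup\sigma^2\ln\E\tau'\le I+2h$. Let $h\to0$.\qedhere
\end{enumerate}
\end{proof}

\subsection{The role of the algebraic connectivity}

A condition of the form $g\ac\ge K$ is needed on every graph. This follows from the classical saddle point argument, used for rings in \cite{BFG}. Take the scalar cell $dv=F(v)\,dt+\sigma\,dw$, for which $\varrho=0$, and let $J_0=1$. The drift of the network is $-\frac12\nabla\mathcal U$, where
\[
\mathcal U(v)=\sum_iU_0(v_i)+g\,v^\tp Lv.
\]
On the diagonal segment from $\bA$ to $\bA'$ we have $\mathcal U<nV$, except at $\mathbf1=(1,\dots,1)$. Suppose that $n\ge2$ and $g\ac<F'(1)$. Then the Hessian of $\mathcal U$ at $\mathbf1$ is negative definite on the plane spanned by $\mathbf1$ and an eigenvector of $L$ for $\ac$. A small detour in this plane gives a curve from $\bA$ to $\bA'$ on which $\mathcal U<nV$. The curve meets $\partial\bB$. By time reversal, the quasipotential of the network equals $\mathcal U$ on $\overline\bB$. So the least action needed to leave $\bB$ is smaller than $nV$.

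\section{Discussion}\label{discuss}

In \cite{MZ1} the saddle-node bifurcation serves to make the cell effectively one-dimensional. In our argument its only role is to make $p$ small. What matters is the balance in \eqref{keyineq}. Maintaining a spread $s_2$ of the gating variables costs action at the rate $\beta^2s_2/(2\nu^2)$ or more, and it saves at most $pms_2/2$ in the motion of the mean. The number $\varrho$ is the ratio of these two rates.

This also clarifies the effect of partial coupling. The variance estimates of \cite[Section 5]{MZ1} concern the fluctuations of individual cells, which partial coupling need not suppress. Under our assumptions, the barrier of a strongly coupled network nevertheless grows linearly in $n$. Partial coupling can reduce the constant, in the worst case by the factor $1/\varrho$.

Several questions remain. The condition $\varrho<1$ is sufficient, and the number $1$ is optimal for the class of cells considered here. However, a particular cell with $\varrho\ge1$ may still obey the $n$-fold law, and we do not determine its exponent. Our estimates are logarithmic and give no prefactor. Heterogeneous cells and the drift of the slow variable are not treated.

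\appendix
\section{Conductance-based cells}

Let $\hat f$ be a smooth planar field that points strictly inward on the boundary of a rectangle $\Pi$. Suppose that $\partial_z\hat f_2<0<\partial_v\hat f_2$ on $\Pi$. These conditions hold for the fast subsystem of \cite{MZ1}, with $v$ between the extreme reversal potentials and $z\in[0,1]$. Indeed, there $\hat f_2=\alpha_+(v)(1-z)-\alpha_-(v)z$, with positive rates satisfying $\alpha_+'>0>\alpha_-'$.

\emph{The extension.} Choose a slightly larger closed rectangle $\Pi_1$ on which the derivative conditions persist, and on which the inward inequalities persist beyond each side of $\Pi$. Let $\chi(v,z)=(\chi_1(v),\chi_2(z))$ be a smooth map into $\Pi_1$ that is the identity on $\Pi$, with each $\chi_j'$ compactly supported and $0\le\chi_j'\le1$. Put $\beta=\min_{\Pi_1}|\partial_z\hat f_2|$ and
\[
f(x)=\hat f(\chi(x))-\beta\begin{pmatrix}1&0\\-1&1\end{pmatrix}(x-\chi(x)).
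\]
Then $f=\hat f$ on $\Pi$, and (GR) holds. Moreover,
\[
\partial_zf_2=\chi_2'\,\partial_z\hat f_2-\beta(1-\chi_2')\le-\beta,\qquad
\partial_vf_2=\chi_1'\,\partial_v\hat f_2+\beta(1-\chi_1')\ge c_2
\]
for some $c_2>0$. Along any orbit, first $v$ and then $z$ enters its range in $\Pi$ and stays there. So all $\omega$-limit sets lie in $\Pi$. Condition (BS) and the inclusion $\partial\cB\subset\overline{\cB'}$ are inherited from the phase portrait in $\Pi$.

\emph{Condition (ST).} Let $\Sigma=\operatorname{diag}(1,k)$, let $(v,z)$ be a controlled path, and let $y=(y_1,y_2)$. Put $\tilde v=v+y_1t+\vartheta t(1-t)$. Let $\tilde z$ solve the gating equation with voltage $\tilde v$, and with the same initial value and the same control as $z$. Then
\[
\tilde z(1)-z(1)=\int_0^1j(t)\big(y_1t+\vartheta t(1-t)\big)dt,\qquad c_2e^{-\ell}\le j(t)\le\ell,
\]
where the kernel $j$ depends on $\vartheta$. By the intermediate value theorem, this difference equals $y_2$ for some $\vartheta$ with $|\vartheta|\le6e^\ell c_2^{-1}(\ell|y_1|+|y_2|)$. The new path is produced by changing the voltage control by at most $C|y|$. This proves (ST), with $\Lambda$ depending only on $\ell$ and $c_2$.

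\emph{The original equations.} Suppose that $\hat f$ depends smoothly on a parameter that approaches a saddle-node value, and that the conditions above hold up to that value. Suppose also that (BS) holds with $\cA$ the node, that $\partial\cB\subset\overline{\cB'}$, and that the saddle lies on $\partial\cB$. The constants $m$, $\beta^{-1}$ and $\Lambda$ stay bounded, so $V\to0$ by \eqref{pbound}. Crossing a fixed strip along a side of $\Pi$ against the field costs a fixed positive action. Hence $\{U\le V\}$ eventually lies in a fixed compact subset of the interior of $\Pi$.

For each $n$, Proposition~\ref{local} therefore applies close enough to the bifurcation, with $\Omega$ the interior of $\Pi$. For such cells it gives both asymptotic relations of \cite[Theorem 3.2]{MZ1}, with the same constant $V$, for the equations with no reduction and no modification.

\end{document}
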